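# Summarizing Time Series by Repeating Trends: Upper and Lower Bounds for Lossy Lempel–Ziv Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series can be summarized by a few trends, instructions for repeating them, and similar summaries of the trends themselves. The size of such a summary is measured by its number of Lempel–Ziv (LZ77) phrases. Given a series of length $n$, we ask how well one can approximate the closest series with $k$ phrases when more than $k$ phrases may be used.

For maximum error and for the discrete Fréchet distance, we determine the best ratio up to a polynomial, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With $kn^{\delta}$ phrases, for a small constant $\delta$, the best ratio achievable in polynomial time is $(1/\delta)^{\Theta(1)}$. A constant factor in error therefore costs a polynomial factor in size. With $k\log^4 n$ phrases the best ratio is $(\log n)^{\Theta(1)}$, unless NP has randomized quasi-polynomial algorithms.

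We also obtain ratio $O(1/\delta)$ with $kn^\delta$ phrases, and ratio $O(\log n/\log\log n)$ with $k\log^{O(1)}n$ phrases, for the Euclidean, Hamming and edit distances. For these three distances we prove no lower bound.

## 1 Introduction

Long time series repeat themselves approximately, and at several scales at once. Indyk, Koudas and Muthukrishnan [11] proposed extracting *representative trends* that could stand in for the full data. They formalized two ways of choosing a single trend, the relaxed period and the average trend, and approximated both within a factor of $2+\epsilon$. Their experiments found daily, weekly and monthly repetition in different data sets.

A summary that is to replace the data generally needs many trends. These may recur at irregular times, and long trends may be assembled from short ones. LZ77 parsing [24] measures the size of such descriptions, so the general form of their problem is lossy LZ77 compression: find the series with $k$ phrases that is closest to the input.

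Does a constant approximation factor survive this generalization, perhaps with a somewhat larger summary? We answer this for maximum error, the guarantee offered by error-bounded compressors such as [5], and for its time-warped version, the discrete Fréchet distance.

- **Algorithms.** For every $h\le\log n$, a deterministic polynomial-time algorithm comes within a factor $2h$ of the optimal error using $O(k\,n^{1/h}h\log^2 n)$ phrases (Theorem 4.1). A randomized algorithm gives a similar tradeoff for the $L_p$ and edit distances (Theorem 4.2).
- **Hardness.** There is an absolute constant $C$ such that, for every integer $c\ge 2$, a factor below $c$ is NP-hard under randomized reductions, even with $k\,n^{1/c^C}$ phrases. This holds for maximum error and for the Fréchet distance (Theorems 5.1 and 6.1).

The algorithms add a constant multiple of the optimal error at each of $h$ time scales. The lower bound shows that some accumulation of this kind is unavoidable.

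Section 2 gives examples and Section 3 gives definitions. Section 4 presents the algorithms, and Section 5 proves the lower bound for maximum error. Section 6 extends the lower bound to time warping and to other dictionary compressors. Section 7 discusses related work, and Section 8 concludes.

## 2 Examples of Repeating Trends

**Periods and histograms.** A series that repeats one trend of length $T$ has at most $T+1$ phrases: $T$ values, followed by one copy that overlaps its own source. This covers the summaries given by a relaxed period or an average trend. A series with $q$ constant pieces has at most $2q$ phrases. ∎

**Nested trends.** Take a weekday profile and a weekend profile, each of $T$ values. Five weekdays and two weekend days form a week, which then repeats. The result has at most $2T+3$ phrases, however long it runs. A holiday that follows the weekend profile adds $O(1)$ phrases. ∎

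Arbitrarily small noise can raise the phrase count of either example to $n$. Rounding to a fixed grid does not reliably repair this, because values may lie near rounding boundaries.

## 3 Definitions

A series $V=V[0]\cdots V[n-1]$ has entries in a metric space whose distances are given rational numbers. A *window* is a contiguous, possibly empty, part of a series. We write $V[I]$ for the window on an interval $I$. Logarithms are binary.

**Definition 1** *A parse of $X$ cuts it into phrases. Each phrase is a single value or a copy of a window that starts earlier in $X$. The least number of phrases is $z(X)$.*

We consider three kinds of distance $D$, each with an exponent $p$.

- The $L_p$ distance, for a fixed integer $p\ge1$ or $p=\infty$, is the $p$-norm of the entrywise distances between two series of equal length. It includes the Euclidean and Hamming distances and maximum error.
- The edit distance ($p=1$) counts insertions, deletions and substitutions.
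- The discrete Fréchet distance ($p=\infty$) is the least $L_\infty$ distance obtainable by repeating entries of either series in place.

All are symmetric and satisfy the triangle inequality. Concatenating and restricting alignments gives two more properties.

**(C)** $D(A_1\cdots A_q,\,B_1\cdots B_q)\le\|(D(A_i,B_i))_i\|_p$.

**(W)** Given $A$, $B$ and a window $A'$ of $A$, one can find in polynomial time a window $B'$ of $B$ with $D(A',B')\le D(A,B)$.

**Definition 2** *For $k\geq 2$, let $\mathrm{OPT}_k(V)=\inf\{D(V,X):z(X)\le k\}$. An $(\alpha,\beta)$-approximation takes $V$ and $k$ and returns $Y$ with*
$$D(V,Y)\le\alpha\,\mathrm{OPT}_k(V),\qquad z(Y)\le\beta k .$$
*A randomized algorithm must succeed with probability at least $2/3$.*

**Lemma 3.1** *In any parse of $X$, every nonempty window has an occurrence that contains the first position of a phrase.*

Proof. Take its leftmost occurrence. If this contains no such position, it lies inside a copied phrase and so occurs earlier. ∎

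**Lemma 3.2** ([19]; see [15, Lemma II.2]) *If $Y$ has at most $q\ell$ distinct windows of each length $\ell\geq 1$, then $z(Y)=O(q\log(2+|Y|))$.*

## 4 Approximation Algorithms

Fix an integer $b$ with $2\le b\le n$, and let $h=\lceil\log_b n\rceil$. We first describe a common framework, and then apply it to $p=\infty$ and to $p<\infty$.

### 4.1 Cells, Trends and Recipes

We process levels $j=h,\dots,1$. Level $j$ has a set of *cells*, which are intervals of length at most $b^j$. Level $h$ has one cell, or two adjacent cells, covering $V$. At each level we do the following.

1. Select some intervals as *trends*.
2. Give each cell $I$ a *recipe*, which is a concatenation of at most two windows taken from the contents $V[T]$ of trends $T$. Let $\mathrm{cost}(I)$ be the distance from $V[I]$ to its recipe.
3. Cut each trend into at most $b+2$ *children*. These are the cells of level $j-1$.

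The output is built from the bottom up. A cell $I$ of level 0 is a single position, and we set $Y_I=V[I]$. For a trend $T$, let $\hat Y_T$ be the concatenation of the $Y_{I'}$ over its children $I'$. For a higher cell $I$, obtain $Y_I$ from its recipe by replacing each window of $V[T]$ with the window of $\hat Y_T$ given by (W). Finally, concatenate the top series $Y_I$, and let $Y$ be the window that (W) assigns to $V$.

Put $\mathrm{err}(I)=D(V[I],Y_I)$. The triangle inequality, (C) and (W) give

$$\mathrm{err}(I)\le\mathrm{cost}(I)+\|(\mathrm{err}(I'))_{I'}\|_p, \tag{1}$$

where $I'$ ranges, for each window in the recipe, over the children of that window's trend.

**Lemma 4.1** *We have $|Y|=n^{O(1)}$. If $S$ trends are selected in total, then $z(Y)=O(bS\log n)$.*

Proof. Lengths grow by a factor of at most $2(b+2)$ per level, which gives the first claim.

There are $O(bS)$ cells, and the concatenations above have $O(bS)$ junctions in total. Trace a window of $Y$ of length $\ell$ down through the construction. It either crosses a junction or ends at a cell of level 0. Fewer than $\ell$ windows of that length cross any one junction. Now apply Lemma 3.2. ∎

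### 4.2 Maximum Error and Time Warping

Let $p=\infty$. The only top cell is $[0,n)$, and the trends of a level will be some of its cells.

Say that a pair of cells $(J,J')$ *serves* $I$ at threshold $\theta$ if $V[I]$ is within distance $\theta$ of a window of $V[J]$ followed by a window of $V[J']$. This can be tested in polynomial time.

**Lemma 4.2** *If $z(X)\le k$ and $D(V,X)=\tau$, then at each level some $k$ pairs serve all cells at threshold $2\tau$.*

Proof. By (W), each cell $I$ has a window $X_I$ of $X$ within distance $\tau$ of $V[I]$. Choose an occurrence of $X_I$ that contains a phrase start $P(I)$. Cut it just before that position, so that $X_I=L_IR_I$.

Among the cells with a given value of $P(I)$, let $J$ have the longest left part and $J'$ the longest right part. For each of these cells, $L_I$ is a window of $X_J$ and $R_I$ is a window of $X_{J'}$. By (W), they are within $\tau$ of windows $A$ of $V[J]$ and $A'$ of $V[J']$. Then $D(X_I,AA')\le\tau$ by (C), so $D(V[I],AA')\le2\tau$. ∎

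**Theorem 4.1** *For the $L_\infty$ and discrete Fréchet distances and every $2\le b\le n$, there is a deterministic polynomial-time $(2h,\,O(bh\log^2n))$-approximation.*

Proof. The only relevant thresholds are distances between two entries of $V$. At each level, run greedy set cover for every such threshold. Keep the smallest threshold at which it uses at most $k(1+\ln n)$ pairs, and take the cells in these pairs as the trends.

There are at most $n$ cells, so Lemma 4.2 and the greedy guarantee show that this threshold is at most $2\,\mathrm{OPT}_k(V)$. Inequality (1) bounds the error, and Lemma 4.1 bounds the size. ∎

### 4.3 Distances That Add Up Errors

When $p<\infty$, noise in a trend is paid for every time the trend is copied. We must therefore avoid giving many copies to a noisy trend, although we cannot tell which trends are noisy. We do this by preserving each cell's number of copies in expectation.

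Assume $b\ge\log n$, so that $h\le b$. Pad $V$ infinitely on both sides with a fixed value, and pad any competing series $X$ in the same way. Choose an integer $o$ uniformly from $[0,b^h)$. The *grid* of level $j$ consists of the intervals $o+[ib^j,(i+1)b^j)$, $i\in\mathbb Z$.

Let $I^+$ be the grid interval $I$ extended by $b^{j-1}$ positions on each side. It consists of $b+2$ grid intervals of level $j-1$. Cells will be grid intervals, and trends will have the form $J^+$. Define
$$\sigma(I,J)=\min_{|t|\le b^{j-1}}D(V[I],V[J+t]),\qquad K=(k+1)(b+2).$$

**Lemma 4.3** *Let $z(X)\le k$. There is a nonnegative measure $\mu$ on positions, independent of $o$ and of total mass at most $(3D(V,X))^p$, with the following property. The grid intervals of any level $j\ge1$ fall into at most $K$ types, and any $I,J$ of the same type satisfy*
$$\sigma(I,J)\le\mu(I^+)^{1/p}+\mu(J^+)^{1/p}.$$

Proof. We first find, for each $I$, a window $Q_I$ of $X$ of length $|I^+|$ such that corresponding windows of $V[I^+]$ and $Q_I$ are within distance $\mu(I^+)^{1/p}$.

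For $L_p$, take $Q_I=X[I^+]$ and $\mu(x)=D(V[x],X[x])^p$.

For edit distance, fix an optimal alignment and match the paddings. Charge each edit to its position in $V$, with insertions charged to the next position. Let $\mu(x)$ be three times the charge of $x$, and start $Q_I$ where the alignment sends the left end of $I^+$. Suppose $I^+$ carries $q$ edits. Then each window of $V[I^+]$ is within distance $q$ of its aligned image. Both ends of that image are within $q$ positions of the ends of the corresponding window of $Q_I$. The total distance is at most $3q$, as required.

By Lemma 3.1, each $Q_I$ has an occurrence containing a phrase start or the position $|X|$. This also holds for windows that meet the padding. Let $u_I\in[0,|I^+|)$ be the offset of that special position within the occurrence. The type of $I$ consists of the special position and $\lfloor u_I/b^{j-1}\rfloor$.

If $I$ and $J$ have the same type, the central $b^j$ entries of $Q_I$ occur in $Q_J$, displaced by less than $b^{j-1}$. The triangle inequality finishes the proof. ∎

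Each cell $I$ carries a positive integer weight $w_I$. The top cells are the grid intervals that meet $[0,n)$, and they have weight 1. At each level we solve the following linear program, in which $I$ and $J$ range over the cells:

$$\begin{aligned}
\text{minimize}\quad&\sum_{I,J}w_I\,f_{IJ}\,\sigma(I,J)^p\\
\text{subject to}\quad&\sum_Jf_{IJ}=1,\qquad\sum_Iw_If_{IJ}=w_J,\\
&0\le f_{IJ}\le y_J,\qquad\sum_Jy_J=K .
\end{aligned}$$

To round the solution, repeatedly draw a cell $J$ with probability $y_J/K$. Each unassigned cell $I$ accepts it with probability $f_{IJ}/y_J$. When $I$ accepts $J$, the interval $J^+$ becomes a trend, and the recipe of $I$ is the window attaining $\sigma(I,J)$. We then add $w_I$ to the weight of every child of $J^+$.

**Theorem 4.2** *For the $L_p$ distance with a fixed integer $p\geq 1$, and for edit distance, there is a randomized polynomial-time $(O(h),\,O(b^2h\log^2n))$-approximation whenever $\log n\le b\le n$.*

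Proof. A cell accepts each draw with probability $1/K$, and the cell it finally accepts is $J$ with probability $f_{IJ}$. A level has $O(bn)$ cells, so it takes $O(K\log n)$ draws in expectation. Lemma 4.1 gives the size bound in expectation.

Fix $X$ and $\mu$ as in Lemma 4.3, and put $\Psi_j=\sum_Iw_I\,\mu(I^+)$, summed over the cells of level $j$. For $I,J$ of the same type, set $f_{IJ}$ to $w_J$ divided by the total weight of that type. Set $f_{IJ}=0$ otherwise. This is feasible with $y_J=f_{JJ}$, increased if necessary so that the sum is $K$. Its value is at most $2^p\Psi_j$, which therefore bounds the optimum of the program.

Next we bound $\mathbb E\Psi_j$. Define $\omega_h=1$ on the whole top grid, and
$$\omega_{j-1}(I')=\sum_{I:\ I'\subseteq I^+}\omega_j(I),$$
summed over grid intervals of level $j$. The second constraint says that the expected weight accepting $J$ is $w_J$. By induction, $\mathbb E[w_I\mid o]\le\omega_j(I)$, where intervals that are not cells have weight zero.

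As a function of position relative to $o$, each $\omega_j$ is deterministic and has period $b^h$. Its mean is $(1+2/b)^{h-j}\le e^2$. A position $x$ thus contributes to $\Psi_j$ with expected coefficient at most the mean of $\omega_{j-1}$. Hence
$$\mathbb E\Psi_j\le e^2\,(3D(V,X))^p.$$

Finally, let $a_j=(\sum_Iw_I\,\mathrm{err}(I)^p)^{1/p}$ over the cells of level $j$. Then $a_0=0$ and $D(V,Y)\le a_h$. By (1), Minkowski's inequality and the definition of the weights,
$$a_j\le\Big(\sum_Iw_I\,\mathrm{cost}(I)^p\Big)^{1/p}+a_{j-1}.$$
Jensen's inequality now gives $\mathbb E\,D(V,Y)\le6e^2h\,D(V,X)$.

By Markov's inequality, one run meets both bounds, up to constant factors, with constant probability. Abort runs that use too many draws, repeat, and keep the result with the least error. ∎

Taking $b=n^{\Theta(\delta)}$ in either theorem gives an $(O(1/\delta),n^\delta)$-approximation for large $n$. Taking $b=\lceil\log n\rceil$ gives ratio $O(\log n/\log\log n)$. The overhead is then $o(\log^4n)$ in Theorem 4.1 and $o(\log^5n)$ in Theorem 4.2.

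## 5 Hardness of Approximation

In this section, series are real-valued and $D$ is the $L_\infty$ distance. A single scale can be handled within a factor of 2, as in Section 4.2. A hard instance must therefore force choices at many scales and make those choices interfere. We proceed in four steps.

1. From a formula we build a graph that either has a large independent set or has a clique in every large vertex set.
2. We sample tuples of vertices so that even a small collection of them covers many vertices.
3. Using the tuples as moves, we define a metric on a product $\Gamma^h$. The formula determines whether large product sets can have small diameter.
4. We encode this metric in a series whose every short summary reveals such a product set.

Fix a 3SAT formula of sufficiently large size $s$, and an integer $r\ge4$. The letter $h$ is redefined below.

### 5.1 A Graph with Cliques in All Large Sets

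We use the following form of the PCP and parallel repetition theorems [1, 20]; see [8]. There is a constant $\eta>0$ such that, for every $t$, the formula can be converted in time $s^{O(t)}$ into a simple left-regular bipartite graph on $(U,W)$ with maps $\pi_{uw}:[7^t]\to[2^t]$ on its edges. A labeling satisfies an edge $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $2^{-\eta t}$ fraction.

**Lemma 5.1** *In time $s^{O(\log r)}$ one can construct a graph $G$ on $N\ge s$ vertices and an integer $R=r^{O(1)}$, with $2\le R\le N$, such that:*

*(a) if the formula is satisfiable, $G$ has an independent set of size $N/R$;*

*(b) otherwise, every set of at least $N/(4R)$ vertices contains an $r$-clique.*

Proof. Take $t=O(\log r)$ with $2^{-\eta t}<1/(4r^2)$, and let $R=7^t$. By taking disjoint copies we may assume $|U|\ge s$. The vertex set is $U\times[R]$. Join distinct vertices $(u,a)$ and $(u',a')$ if $u=u'$, or if $\pi_{uw}(a)\ne\pi_{u'w}(a')$ for a common neighbor $w$. A satisfying labeling gives (a).

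Suppose a set of at least $|U|/4$ vertices has no $r$-clique. It has fewer than $r$ vertices for each $u$, so it supplies a label to at least a $1/(4r)$ fraction of $U$. Fix one such label for each of these $u$. At any $w$, the labeled neighbors project to fewer than $r$ different values, since otherwise they would give a clique. Label $w$ with the most frequent value. This satisfies at least a $1/(4r^2)$ fraction of all edges, which proves (b). ∎

### 5.2 Sampling Tuples

Let $m=8r\lceil\log N\rceil$ and $E=N(2R)^m$. Draw $E$ independent uniform $m$-tuples of vertices. Tuples are identified by their indices $1,\dots,E$.

**Lemma 5.2** *With probability at least $0.99$:*

*(a) if the formula is satisfiable, at least $2^m$ tuples lie inside one independent set;*

*(b) any $6N$ tuples together contain more than $N/(2R)$ vertices.*

Proof. The number of tuples inside the set of Lemma 5.1(a) is binomial with mean $N2^m$, so (a) follows from the Chernoff bound.

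For a fixed set of at most $N/(2R)$ vertices, the mean is at most $N$. That set contains $6N$ tuples with probability at most $(e/6)^{6N}\le2^{-6N}$. A union bound over the $2^N$ sets gives (b). ∎

We assume these properties from now on.

### 5.3 A Metric on a Product Space

Let $d=\lceil2r\log(E+1)\rceil$ and $\Gamma=\mathbb F_2^d$. Choose *generators* $g_1,\dots,g_E\in\Gamma$, one for each tuple, such that any $2r$ of them are linearly independent. They can be chosen greedily, because fewer than $2^d$ vectors are sums of at most $2r-1$ earlier generators.

Let $h=4rR$. Two points $a,a'\in\Gamma^h$ are one *step* apart if:

- each $a_j+a'_j$ is zero or a generator, and
- the vertices in the tuples of these generators together form an independent set of $G$.

Let $\Delta(a,a')$ be the least number of steps from $a$ to $a'$, truncated at $r$. This is a metric. Put
$$\chi=\lceil d|\Gamma|/2^m\rceil,\qquad B=(6N+1)^r.$$

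We have $m\le d=O(rm\log R)=O(r^2\log^2N)$. For large $N$, both $2d$ and $B$ are therefore at most $N^{2r}$, while $2^{m/2}\ge N^{4r}$. Since $\chi\le2d|\Gamma|/2^m$, we get

$$|\Gamma|/B\ \ge\ 2^{m/2}\chi. \tag{2}$$

**Lemma 5.3** *If the formula is satisfiable, there is a map $\kappa:\Gamma\to\Gamma$ with at most $\chi$ values such that $\Delta(a,\kappa(a))\le1$ for all $a\in\Gamma^h$, where $\kappa$ acts coordinatewise.*

Proof. Call a generator *good* if its tuple lies in the independent set of Lemma 5.2(a). Choose $\chi$ random centers in $\Gamma$. A fixed element fails to differ from any center by a good generator with probability at most $(1-2^m/|\Gamma|)^\chi\le e^{-d}$. Since $2^de^{-d}<1$, some choice of centers works for all elements. Let $\kappa$ send each element to such a center. Any combination of good generators, one per coordinate, is a single step. ∎

**Lemma 5.4** *If the formula is unsatisfiable and $L_1,\dots,L_h\subseteq\Gamma$ each have at least $B$ elements, then $L_1\times\cdots\times L_h$ has $\Delta$-diameter $r$.*

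Proof. Suppose the diameter is less than $r$, and fix a point $a$ of the product. For $x\in L_j$, the vector $x+a_j$ is a sum of fewer than $r$ distinct generators. By linear independence this representation is unique. Call its generators the *support* of $x$.

Let $T_j$ be the union of the supports of the elements of $L_j$. Then $B\le|L_j|\le(|T_j|+1)^r$, so $|T_j|\ge6N$. By Lemma 5.2(b), the tuples of $T_j$ cover a set $U_j$ of more than $N/(2R)$ vertices. Thus $\sum_j|U_j|>2rN$.

Vertices lying in fewer than $r$ of the sets $U_j$ contribute less than $rN$ to this sum. Hence more than $rN/h=N/(4R)$ vertices lie in at least $r$ of them. By Lemma 5.1(b), these vertices include a clique $v_1,\dots,v_r$.

Greedily choose distinct indices $j_1,\dots,j_r$ with $v_i\in U_{j_i}$. For each $i$, replace coordinate $j_i$ of $a$ by an element of $L_{j_i}$ whose support has a generator with $v_i$ in its tuple. The resulting point $a'$ is in the product, so there is a path of fewer than $r$ steps from $a$ to $a'$.

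By uniqueness of supports, this path uses the chosen generator in coordinate $j_i$, for every $i$. Two of these $r$ uses fall in the same step. That step involves two adjacent vertices of $G$, a contradiction. ∎

### 5.4 Constructing the Time Series

Let $M=\lceil20dh/m\rceil$. We define a series $A_j(a)$ for each $a\in\Gamma^j$, for $j=h,\dots,0$. All lists are in lexicographic order. First,
$$A_h(a)=\big(\Delta(a,q)\big)_{q\in\Gamma^h}.$$

For $a\in\Gamma^{j-1}$ and $x\in\Gamma^M$, the *$j$-panel* indexed by $(a,x)$ is the single value $2rj$, called its *marker*, followed by
$$A_j(a,x_1)\,A_j(a,x_2)\cdots A_j(a,x_M).$$
The series $A_{j-1}(a)$ is the concatenation of these panels over all $x\in\Gamma^M$. The instance is
$$V=A_0,\qquad k=2^{5dh}\chi^M.$$

Each level multiplies the length by at most $(M+1)|\Gamma|^M\le|\Gamma|^{2M}$. The length $n$ of $V$ therefore satisfies $|\Gamma|^h\le n$ and $2n\le2^{3dhM}$. By (2) and $mM\ge20dh$,

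$$(|\Gamma|/B)^M\ \ge\ k\,2^{mM/4}\ \ge\ k\,(2n)^{m/(12dh)}. \tag{3}$$

**Lemma 5.5** *If the formula is satisfiable, some $X$ with $D(V,X)\le1$ is generated by a grammar of total rule length at most $k/2$. In particular, $z(X)\le k$.*

Proof. Construct $X$ in the same way as $V$, with $\Delta(\kappa(a),q)$ in place of $\Delta(a,q)$. Lemma 5.3 gives $D(V,X)\le1$.

The bottom blocks need at most $\chi^h$ rules of length $|\Gamma|^h$, for a total of at most $2^{2dh}$.

Now fix $j$, a point $a\in\Gamma^{j-1}$, and entries $x_1,\dots,x_i$ with $0\le i\le M$. The panels with these initial entries are consecutive. In $X$, their concatenation depends only on $\kappa(a)$ and $\kappa(x_1),\dots,\kappa(x_i)$, so at most $\chi^{h+M}$ nonterminals suffice for each pair $(j,i)$. For $i<M$, a rule lists $|\Gamma|$ nonterminals of the pair $(j,i+1)$. For $i=M$, it lists a marker and $M$ blocks.

Each of $h$, $M+1$, $|\Gamma|$ and $\chi^h$ is at most $2^{dh}$. The total length is thus at most $2^{2dh}+2^{4dh}\chi^M\le k/2$. To obtain a parse, expand the first occurrence of each nonterminal and copy all later ones. ∎

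For any series $Y$ of length $n$, its $j$-panels are its windows at the positions of the $j$-panels of $V$. For a fixed $j$, these positions are disjoint.

**Lemma 5.6** *If $D(V,Y)<r/2$, then for each $j$ the series $Y$ has at most $z(Y)$ distinct $j$-panels.*

Proof. The entries of $V$ other than markers lie in $[0,r]$. So $Y$ takes a value at distance less than $r/2$ from $2rj$ exactly at the starts of $j$-panels. Every occurrence of a $j$-panel in $Y$ is therefore itself a $j$-panel. By Lemma 3.1, each distinct panel has an occurrence containing a phrase start, and these occurrences are disjoint. ∎

**Lemma 5.7** *Suppose $D(V,Y)<r/2$, and $Y$ has at most $(|\Gamma|/B)^M$ distinct $j$-panels for each $j$. Then the formula is satisfiable.*

Proof. We construct sets $L_1,\dots,L_j$ of size at least $B$, and a window $Y_j$ of $Y$ at the position of some block $A_j$, such that
$$D(Y_j,A_j(a))<r/2\quad\text{for all }a\in L_1\times\cdots\times L_j .$$

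Start with $Y_0=Y$. The window $Y_{j-1}$ consists of $j$-panels indexed by $x\in\Gamma^M$. At least $B^M$ of them are identical; let $S$ be their set of indices. Since $S$ lies in the product of its $M$ coordinate projections, one projection, say the $i$th, has at least $B$ elements. Call it $L_j$, and let $Y_j$ be the $i$th block of the common panel.

To check the invariant, take $a\in L_1\times\cdots\times L_{j-1}$ and $a_j\in L_j$. Choose $x\in S$ with $x_i=a_j$. Restrict the inequality $D(Y_{j-1},A_{j-1}(a))<r/2$ to block $i$ of panel $x$. This gives $D(Y_j,A_j(a,a_j))<r/2$.

At the end, any $a,a'\in L_1\times\cdots\times L_h$ satisfy $D(A_h(a),A_h(a'))<r$. The coordinate $q=a'$ shows that $\Delta(a,a')<r$. Lemma 5.4 completes the proof. ∎

### 5.5 The Lower Bound

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Given an integer $c\ge2$ and a 3SAT formula of sufficiently large size $s$, a randomized algorithm constructs in time $s^{c^C}$ an integer series $V$ of length $n\ge s$ and an integer $k$. With probability at least $0.99$:*

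*(a) if the formula is satisfiable, some $X$ has $z(X)\le k$ and $\|V-X\|_\infty\le1$;*

*(b) otherwise, every real series $Y$ with $z(Y)\le k\,n^{1/c^C}$ has $\|V-Y\|_\infty\ge c$.*

Proof. Use $r=2c$. The quantities $h$, $d/m$ and $M$ are all $c^{O(1)}$, and $m=c^{O(1)}\log s$. Hence $n\le s^{c^{O(1)}}$, and the construction takes time polynomial in $n$ once $G$ is built.

Part (a) is Lemma 5.5. For (b), take $C$ large enough that $c^C\ge12dh/m$. By (3), a counterexample $Y$ would have $z(Y)\le(|\Gamma|/B)^M$, contradicting Lemmas 5.6 and 5.7. ∎

**Corollary 5.1** *For maximum error:*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no randomized polynomial-time $(\alpha,n^\delta)$-approximation with constants $0<\delta\le2^{-C}$ and $\alpha<\lfloor\delta^{-1/C}\rfloor$. In particular, there is no $(O(1),n^{o(1)})$-approximation.*

*(b) Fix $0<\epsilon<1$. Unless NP has randomized quasi-polynomial algorithms, there is no randomized polynomial-time $\big((\log n)^{\epsilon/(3C)},\,2^{(\log n)^{1-\epsilon}}\big)$-approximation.*

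Proof. In each case, the error of the returned series would distinguish the two cases of Theorem 5.1. For (a), take $c=\lfloor\delta^{-1/C}\rfloor$.

For (b), take $c=\lfloor(\log s)^{\epsilon/C}\rfloor$. Then $c^C\le(\log n)^\epsilon$, so the overhead is at most $n^{1/c^C}$. The reduction is quasi-polynomial, with $\log n\le\log^2s$, so $c>(\log n)^{\epsilon/(3C)}$ for large $s$. ∎

## 6 Extensions

**Time warping.** The lower bound persists when the summary may be stretched in time.

**Theorem 6.1** *Theorem 5.1 and Corollary 5.1 also hold for the discrete Fréchet distance, with no restriction on the length of $Y$.*

Proof. Form $V'$ by inserting the separator $-2r$ after every entry of $V$. Doing the same to $X$ at most doubles its grammar, so Lemma 5.5 gives part (a).

Suppose $Y$ is at Fréchet distance less than $r/2$ from $V'$. Adjacent entries of $V'$ differ by at least $2r$, so no entry of $Y$ is matched to two of them. Thus $Y$ consists of one nonempty run for each entry of $V'$. The run boundaries are determined by the values, since separator runs lie below $-3r/2$ and all other runs lie above $-r/2$. Let $Y^\circ$ keep the last entry of each non-separator run. Then $\|V-Y^\circ\|_\infty<r/2$.

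Associate with each $j$-panel the window of $Y$ from the last entry of its marker run to the first entry of its final separator run. These windows are disjoint, and each determines the corresponding panel of $Y^\circ$. Any occurrence of such a window starts at the end of a $j$-marker run and spans the same number of runs. It is therefore the window associated with some $j$-panel.

By Lemma 3.1, $Y^\circ$ has at most $z(Y)$ distinct $j$-panels. Now apply Lemma 5.7 and (3), noting that $|V'|=2n$. ∎

**Other dictionary compressors.** A *string attractor* is a set of positions such that every nonempty window has an occurrence containing one of them [13]. Lemma 5.6 and Theorem 6.1 use only this property of the phrase starts. Grammars and bidirectional macro schemes yield attractors of proportional size [13], and Lemma 5.5 supplies a grammar. The lower bounds therefore hold for these formats too. The algorithms transfer with an additional polylogarithmic factor in size, by the known conversions [6, 13, 21].

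## 7 Related Work

The problem studied here generalizes the search for one representative trend in [11]. Lossless LZ77 parsing is solved by a greedy algorithm. The smallest grammar can be approximated within $O(\log n)$ [6, 21], and is NP-hard to approximate within a small constant [6].

Lossy variants of Lempel–Ziv have been analyzed extensively for stochastic sources [16, 17, 22]. Those results concern asymptotic rates rather than the best parse of a given input. Bathie et al. [2] study how edits change the LZ77 size and how they can be used to improve it, and Inenaga [12] gives tight sensitivity bounds. We know of no earlier worst-case bicriteria approximation for maximum error, Fréchet distance or edit distance.

The closest hardness results concern minimizing automata [18] and decision diagrams [23] that agree with partially specified data. Encoding "false", "true" and "unspecified" as $-2$, $2$ and $0$ turns such data into a maximum error instance. This approach stops at ratio 2, which the zero series achieves. Theorem 5.1 excludes every constant ratio.

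Several ingredients come from earlier work:

- The framework of Section 4 is an approximate version of block trees [3]. Merging similar prefixes layer by layer also appears in algorithms for learning branching programs [10].
- The rounding in Section 4.3 is correlated sampling in the style of Kleinberg and Tardos [14].
- Lemma 5.1 uses the conflict graph of Feige et al. [9], and Lemma 5.2 uses the randomized graph products of Berman and Schnitger [4].
- Chekuri and Khanna [7] used cliques to force a large maximum load in vector scheduling.

The new parts of the lower bound are the product metric of Section 5.3 and the panel construction of Section 5.4.

## 8 Concluding Remarks

For maximum error and the Fréchet distance, and under the stated complexity assumptions, the best ratio with size overhead $\beta$ is polynomially related to $\log n/\log\beta$. We proved this for $\beta=n^\delta$ with small constant $\delta$, and for $\log^4n\le\beta\le2^{(\log n)^{1-\epsilon}}$ with fixed $\epsilon>0$.

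The exact exponent remains open. So does the existence of an $(O(1),n^{o(1)})$-approximation for distances that add up errors, since our reduction forces large error only at a small fraction of positions. Finally, the lower bound concerns summaries built by copying, and does not rule out better guarantees for other encodings.
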